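# Complexity results for Lipschitz equilibrium problems without the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the function values needed to solve, with accuracy $\varepsilon$, an equilibrium problem on $[0,1]^d$, where $d$ is fixed and the bifunction $f$ is Lipschitz and zero on the diagonal. Under the triangle inequality the problem reduces to a single minimization, and the count is of order $\varepsilon^{-d}$. We prove that under the weaker assumption of cyclic antimonotonicity every deterministic method needs at least order $\varepsilon^{-d-d/(2d+1)}$ values in the worst case, and that this bound is attained up to a factor $\log^3(1/\varepsilon)$. For $d\ge2$, randomization restores the order $\varepsilon^{-d}$. If $-f$ is only cyclically quasimonotone, the order is $\varepsilon^{-2d}$, with or without randomization.

**Keywords:** Equilibrium problems; triangle inequality; cyclic antimonotonicity; oracle complexity.

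## 1 Introduction

A set $D$ and a bifunction $f:D\times D\to\mathbb R$ define the equilibrium problem [4]

$$\text{find }\bar x\in D\text{ with } f(\bar x,y)\ge0\text{ for every }y\in D. \tag{EP}$$

When convexity is not available, a common substitute (see for instance [3, 4]) is the triangle inequality

$$f(x,y)\le f(x,z)+f(z,y),\qquad\forall x,y,z\in D. \tag{1}$$

Castellani, Pappalardo, and Passacantando [6, Theorems 3.1 and 3.2] based their existence results on the fact that, under (1), one slice of $f$ is enough. For any $z\in D$, every minimizer of $f(z,\cdot)$ and every maximizer of $f(\cdot,z)$ solves (EP). They also pointed out that (1) implies

$$\sum_{i=1}^m f(x_i,x_{i+1})\ge0\qquad\text{whenever }x_1,\dots,x_m\in D,\ x_{m+1}=x_1. \tag{2}$$

Castellani and Giuli [5] later used this property, called *cyclic antimonotonicity*, in place of (1). Khanh and Quan [11] (see also [8, Corollary 4.3]) showed that (EP) is solvable on a compact set if the sets $\{x:f(x,y)\ge0\}$ are closed and $-f$ is merely *cyclically quasimonotone*, that is,

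$$\max_{1\le i\le m} f(x_i,x_{i+1})\ge0\qquad\text{whenever }x_1,\dots,x_m\in D,\ x_{m+1}=x_1. \tag{3}$$

For continuous bifunctions on compact sets, then, existence does not depend on (1). We ask whether the reduction in [6] can be extended as well: is (EP) still no harder than one optimization problem under (2) or (3)?

Throughout, $D=[0,1]^d$ and $\|\cdot\|$ is the Chebyshev norm. Let $\mathcal L$ be the class of bifunctions satisfying

$$f(x,x)=0,\qquad |f(x,y)-f(x',y')|\le\|x-x'\|+\|y-y'\|$$

for all $x,x',y,y'\in D$. Let $\mathcal A\subset\mathcal C\subset\mathcal Q$ be the subclasses of $\mathcal L$ defined by (1), (2), and (3), respectively. An *$\varepsilon$-solution* is a point $\bar x\in D$ with $f(\bar x,y)\ge-\varepsilon$ for all $y\in D$.

A *deterministic method* with budget $q$ queries at most $q$ pairs $(x,y)$, each chosen in the light of the earlier answers. It receives the exact values $f(x,y)$ and returns a point of $D$. A *randomized method* is a random choice among deterministic ones. We write $\operatorname{Det}(\mathcal F,\varepsilon)$ for the least budget with which a deterministic method returns an $\varepsilon$-solution for every $f\in\mathcal F$. We define $\operatorname{Ran}(\mathcal F,\varepsilon)$ in the same way for randomized methods, requiring success with probability at least $2/3$ for every $f\in\mathcal F$.

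Put

$$\gamma=d+\frac d{2d+1}=\frac{2d(d+1)}{2d+1}.$$

We prove the following bounds for small $\varepsilon$, up to constants depending on $d$.

| Class | Deterministic, $d\ge1$ | Randomized, $d\ge2$ |
|---|---|---|
| $\mathcal A$ | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ |
| $\mathcal C$ | between $\varepsilon^{-\gamma}$ and $\varepsilon^{-\gamma}\log^3(1/\varepsilon)$ | $\varepsilon^{-d}$ |
| $\mathcal Q$ | $\varepsilon^{-2d}$ | $\varepsilon^{-2d}$ |

The first row combines [6] with classical facts on Lipschitz optimization [13]. The second row is our main result. It shows that no deterministic method can extend the reduction in [6] to $\mathcal C$ at a comparable cost, although a randomized one can. We also show that a deterministic method which is given entire slices needs at least order $\varepsilon^{-d/(d+1)}$ of them on $\mathcal C$, against one on $\mathcal A$.

We know of no earlier evaluation bounds specific to $\mathcal C$. The closest results concern Lipschitz optimization [2, 13] and local search on graphs, where randomization is also known to help [1, 12]. In those problems the objective can be evaluated. Under (2) there is an underlying objective, but the values of $f$ only bound its increments from above. The query bounds for Lipschitz games in [10] concern a different regime, with finitely many actions and many players.

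## 2 Properties of classes $\mathcal A$ and $\mathcal C$

The letters $c$ and $C$ denote positive constants depending only on $d$, and $\varepsilon$ is assumed sufficiently small in terms of $d$. The open and closed balls are $B(a,r)$ and $\bar B(a,r)$.

Let $\Gamma_n$ be the set of centers of the $n^d$ cubes of side $1/n$ that tile $D$. Each point of $D$ is within distance $1/(2n)$ of $\Gamma_n$, and lies in at most $2^d$ of the balls $B(a,1/n)$, $a\in\Gamma_n$.

**Proposition 2.1.** *We have $c\varepsilon^{-d}\le\operatorname{Ran}(\mathcal A,\varepsilon)\le\operatorname{Det}(\mathcal A,\varepsilon)\le C\varepsilon^{-d}$.*

*Proof.* Take $n=\lceil1/(2\varepsilon)\rceil$ and $z\in D$, and let $\bar x$ minimize $f(z,\cdot)$ over $\Gamma_n$. As in [6], $f(\bar x,y)\ge f(z,y)-f(z,\bar x)\ge-\varepsilon$ for all $y\in D$.

For the lower bound take $n=\lfloor1/(4\varepsilon)\rfloor$. For $a\in\Gamma_n$ put $\varphi_a(x)=\min\{0,\|x-a\|-2\varepsilon\}$ and $f_a(x,y)=\varphi_a(y)-\varphi_a(x)$. Then $f_a\in\mathcal A$, its $\varepsilon$-solutions lie in $B(a,2\varepsilon)$, and these balls are disjoint. Run a deterministic method with budget $q$, answering zero to every query. Its queries and its output involve at most $2q+1$ points of $D$, and it fails on $f_a$ unless one of them is in $B(a,2\varepsilon)$. Averaging over $a$ shows that a randomized method needs $2q+1\ge\frac23n^d$. □

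We call $\varphi:D\to\mathbb R$ a *potential* of $f$ if

$$\varphi(y)-\varphi(x)\le f(x,y),\qquad\forall x,y\in D. \tag{4}$$

The next characterization is known [5]; its proof goes back to Rockafellar [14].

**Proposition 2.2.** *A bifunction satisfies (2) if and only if it has a potential.*

*Proof.* Summing (4) along a cycle gives (2). Conversely, fix $z$ and let $\varphi(y)$ be the infimum of $\sum_i f(x_i,x_{i+1})$ over all finite chains from $z$ to $y$. By (2), $\varphi(y)\ge-f(y,z)$. Appending $y$ to a chain that ends at $x$ gives (4). □

**Remark 2.1.** A potential of $f\in\mathcal C$ has oscillation at most $1$. Suppose that we repeatedly scan $f(x,\cdot)$ on $\Gamma_{\lceil1/\varepsilon\rceil}$ and move to a point $y$ with $f(x,y)<-\varepsilon/2$. We reach an $\varepsilon$-solution after at most $2/\varepsilon$ moves. Thus the elementary bounds for $\mathcal C$ are $c\varepsilon^{-d}$ and $C\varepsilon^{-d-1}$.

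We now construct the members of $\mathcal C$ used in the lower bounds. Given positive integers $k$ and $s$, put

$$\rho=\frac1k,\qquad\delta=\frac1{8ks},\qquad h=\frac\rho4=2s\delta. \tag{5}$$

For $a\in\Gamma_k$ let $Q_a=\bar B(a,\rho/2)$ and $K_a=\bar B(a,\rho/4)$. Divide $K_a$ into $s^d$ cubes of side $4\delta$, and let $P_a$ be the set of their centers. The balls $B(p,2\delta)$, $p\in\bigcup_aP_a$, are pairwise disjoint. For $a,b\in\Gamma_k$ and $p\in P_b$ define

$$u_{a,b}(x,y)=\operatorname{dist}(x,Q_a)+\operatorname{dist}(y,K_b),\qquad v_{a,p}(x,y)=\operatorname{dist}(x,Q_a)+\|y-p\|-2\delta.$$

The first function is zero on the whole of $Q_a\times K_b$. The second will be used to hide a negative value inside this flat region.

**Lemma 2.1.** *Let $a,b\in\Gamma_k$, $p\in P_b$, and $x,y\in D$.*

*(i) If $u_{a,b}(x,y)<h$ or $v_{a,p}(x,y)<h$, then $x\in B(a,\rho)$ and $y\in B(b,\rho/2)$.*

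*(ii) If $v_{a,p}(x,y)<u_{a,b}(x,y)$, then $y\in B(p,2\delta)$.*

*Proof.* (i) In both cases $\operatorname{dist}(x,Q_a)<h+2\delta\le\rho/2$, so $\|x-a\|<\rho$. In the first case $\operatorname{dist}(y,K_b)<\rho/4$. In the second, $\|y-p\|<\rho/4+2\delta$ and $\|p-b\|\le\rho/4-2\delta$. Either way $\|y-b\|<\rho/2$.

(ii) Since $\bar B(p,2\delta)\subset K_b$, the inequality $\|y-p\|\ge2\delta$ implies $\operatorname{dist}(y,K_b)\le\|y-p\|-2\delta$. □

**Proposition 2.3.** *Let $a_1,\dots,a_m\in\Gamma_k$, and let the sets $T_1,\dots,T_m\subset\Gamma_k$ satisfy*

$$\|b-a_j\|\ge2\rho\qquad\text{whenever }b\in T_i\text{ and }j\le i. \tag{6}$$

*Let $I\subset\{1,\dots,m\}$ have at most $s$ elements, and choose $p_i\in\bigcup_{b\in T_i}P_b$ for each $i\in I$. Then the pointwise minimum $f$ of the bifunctions*

$$\|x-y\|,\qquad h,\qquad u_{a_i,b}\ \ (1\le i\le m,\ b\in T_i),\qquad v_{a_i,p_i}\ \ (i\in I)$$

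*belongs to $\mathcal C$. Moreover, $f(x,p_i)\le-2\delta$ for all $i\in I$ and $x\in Q_{a_i}$.*

*Proof.* The last assertion is immediate. The Lipschitz estimate holds for each listed bifunction, hence for $f$. Define

$$\chi_j(x)=\min\Big\{1,\ \frac2\rho\max\big\{0,\operatorname{dist}(x,\{a_1,\dots,a_j\})-\rho\big\}\Big\},\qquad\varphi=-2\delta\sum_{j\in I}\chi_j.$$

We check that $\varphi(y)-\varphi(x)$ does not exceed any listed bifunction. The function $\varphi$ has Lipschitz constant at most $4s\delta/\rho=1/2$ and oscillation at most $2s\delta=h$. This settles the first two.

It remains to consider $u_{a_i,b}$ and $v_{a_i,p_i}$ at pairs $(x,y)$ where they are smaller than $h$. By Lemma 2.1(i), such a pair has $x\in B(a_i,\rho)$ and $y\in B(b,\rho/2)$ for some $b\in T_i$. Hence $\chi_j(x)=0$ for $j\ge i$, while (6) gives $\chi_j(y)=1$ for $j\le i$. Therefore $\chi_j(y)-\chi_j(x)$ is nonnegative for every $j$ and equals $1$ for $j=i$. It follows that

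$$\varphi(y)-\varphi(x)\le0\le u_{a_i,b}(x,y),$$

and, if $i\in I$, that

$$\varphi(y)-\varphi(x)\le-2\delta\le v_{a_i,p_i}(x,y).$$

So $\varphi$ is a potential of $f$, and (2) holds. Finally, $0\le f(x,x)\le\|x-x\|=0$. □

## 3 Complexity of deterministic methods

We begin with the lower bound. The proof uses a resisting oracle in the sense of [13]. Changing the answers around a point once it has been queried often is a device also used for the metric median problem [7]. Here it is applied at the two scales $\rho$ and $\delta$.

**Theorem 3.1.** *For every $d\ge1$ we have $\operatorname{Det}(\mathcal C,\varepsilon)\ge c\varepsilon^{-\gamma}$.*

*Proof.* Put $\nu=1/(8\varepsilon)$. Let $k$ be the largest multiple of $4$ not exceeding $\nu^{(d+1)/(2d+1)}$, and let $s=\lfloor\nu^{d/(2d+1)}\rfloor$. Then $\delta\ge\varepsilon$ in (5), and for small $\varepsilon$ we have $k\ge24$ and $s\ge2$. Write $M=k^d$. Both $M^2$ and $Ms^{d+1}$ are of order $\varepsilon^{-\gamma}$, so it suffices to defeat every method with budget

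$$q\le\frac{\min\{M^2,\,Ms^{d+1}\}}{32\cdot6^d}. \tag{7}$$

*The oracle.* We maintain a bifunction $g$, initially $\min\{\|x-y\|,h\}$, and answer each query with the current value of $g$. A query $(x,y)$ is *charged* to every $a\in\Gamma_k$ with $x\in B(a,\rho)$, hence to at most $2^d$ points. After each answer we perform the following operations, treating the points concerned one at a time.

- When the number of queries charged to $a$ reaches $M/4$, we *open* $a$. If it is the $i$-th point opened, we call it $a_i$. We let $T_i$ consist of all $b\in\Gamma_k$ such that $\|b-a_j\|\ge2\rho$ for all $j\le i$ and no query so far lies in $B(a_i,\rho)\times B(b,\rho/2)$. We replace $g$ by its minimum with all $u_{a_i,b}$, $b\in T_i$.

- When the number of queries charged to $a_i$ reaches $Ms^d/4$, we *pierce* $a_i$. We choose $p_i\in\bigcup_{b\in T_i}P_b$ such that no query so far lies in $B(a_i,\rho)\times B(p_i,2\delta)$. We replace $g$ by $\min\{g,v_{a_i,p_i}\}$.

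When the method returns $\bar x$, we choose $a$ with $\bar x\in Q_a$. We open $a$ if it has not been opened, and then pierce it if it has not been pierced. Let $f$ be the resulting bifunction.

*The operations are possible.* There are at most $2^dq$ charges in all. By (7) and $M\ge8\cdot3^d$, the number of opened points is at most

$$\frac{2^dq}{M/4}+1\le\frac M{8\cdot3^d}+1\le\frac M{4\cdot3^d}.$$

At most $3^d$ points of $\Gamma_k$ are at distance less than $2\rho$ from a given $a_j$. So the first condition defining $T_i$ excludes at most $M/4$ points. When $a_i$ is opened, at most $M/4$ queries have been charged to it, and each excludes at most one further point. Thus $|T_i|\ge M/2$.

There are therefore at least $Ms^d/2$ candidates for $p_i$. When $a_i$ is pierced, at most $Ms^d/4$ queries have been charged to it, and each excludes at most one candidate. Hence $p_i$ exists.

*The answers are values of $f$.* We always have $g\le h$. By Lemma 2.1(i), opening $a_i$ changes $g$ only on the sets $B(a_i,\rho)\times B(b,\rho/2)$, $b\in T_i$. From then on $g\le u_{a_i,b}$ for all $b\in T_i$. By both parts of the lemma, piercing $a_i$ changes $g$ only on $B(a_i,\rho)\times B(p_i,2\delta)$. None of these sets contains an earlier query. So the method, applied to $f$, receives the same answers and returns $\bar x$.

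*Conclusion.* By (7), the number of pierced points is at most

$$\frac{2^dq}{Ms^d/4}+1\le\frac s{8\cdot3^d}+1\le s.$$

Proposition 2.3 shows that $f\in\mathcal C$ and that $f(\bar x,p_i)\le-2\delta<-\varepsilon$ for some $i$. □

**Remark 3.1.** Theorem 3.1 limits the possible extensions of [6, Theorems 3.1 and 3.2] in two respects.

(a) It applies to all deterministic methods using values of $f$, whether or not they work with slices. Already on an interval, replacing (1) by (2) raises the exponent from $1$ to $4/3$.

(b) The bifunctions in the proof take values in $[-2\delta,h]$. They therefore violate (1) by at most $h+4\delta\le C\varepsilon^{(d+1)/(2d+1)}$, a quantity that tends to zero with $\varepsilon$.

The same examples apply when slices can be optimized exactly. A *slice query* at $z\in D$ returns the two functions $f(z,\cdot)$ and $f(\cdot,z)$ in full.

**Theorem 3.2.** *A deterministic method that uses slice queries and finds an $\varepsilon$-solution for every $f\in\mathcal C$ makes at least $c\varepsilon^{-d/(d+1)}$ slice queries in the worst case.*

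*Proof.* With $\nu=1/(8\varepsilon)$, take $k=\lfloor\nu^{1/(d+1)}\rfloor$ and $s=\lfloor\nu^{d/(d+1)}\rfloor$, so that $\delta\ge\varepsilon$. It suffices to defeat every budget $q$ satisfying $2^dq+1\le s$ and $3^d(2^dq+1)<k^d$.

Start with $g=\min\{\|x-y\|,h\}$ and an empty list of points. To *list* $a\in\Gamma_k$ means to append it as $a_i$, choose a singleton $T_i=\{b\}$ satisfying (6) and a point $p_i\in P_b$, and replace $g$ by $\min\{g,u_{a_i,b},v_{a_i,p_i}\}$. Given a query at $z$, first list every unlisted $a$ with $z\in B(a,\rho)$, and then answer with the slices of $g$. At the end, choose $a$ such that $Q_a$ contains the output, and list it if necessary.

At most $2^dq+1$ points are listed. Hence $b$ can always be chosen, and by Proposition 2.3 the final bifunction lies in $\mathcal C$ and the output is not an $\varepsilon$-solution of it.

Suppose that $a_i$, with $T_i=\{b\}$, is listed after the query at $z$ has been answered. Then $z\notin B(a_i,\rho)$. Also $z\in B(a_j,\rho)$ for some $j<i$, so (6) gives $z\notin B(b,\rho/2)$. By Lemma 2.1(i), neither slice at $z$ changes. Thus all answers agree with the final bifunction. □

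We next show that the exponent in Theorem 3.1 is exact. The method uses a coarse table of $f$ to restrict each scan, and occasionally interrupts the descent by a jump into a small hitting set. Such hitting sets are a standard tool in path problems; see [16].

**Theorem 3.3.** *For every $d\ge1$ we have $\operatorname{Det}(\mathcal C,\varepsilon)\le C\varepsilon^{-\gamma}\log^3(1/\varepsilon)$.*

*Proof.* In this proof put

$$n=\lceil1/\varepsilon\rceil,\quad N=n^d,\quad\delta=\frac1{2n},\quad k=\lceil n^{(d+1)/(2d+1)}\rceil\le n,\quad J=\lfloor\log_2N\rfloor+1.$$

Evaluate $f$ on $\Gamma_k\times\Gamma_k$. For $x\in\Gamma_n$ let $\pi(x)$ be a nearest point of $\Gamma_k$, and define

$$Y(x)=\{y\in\Gamma_n: f(\pi(x),\pi(y))\le1/k\}.$$

All these sets are now known. Since $|f(x,y)-f(\pi(x),\pi(y))|\le1/k$, for $x,y\in\Gamma_n$ we have

$$f(x,y)\le0\ \Longrightarrow\ y\in Y(x)\ \Longrightarrow\ f(x,y)\le2/k. \tag{8}$$

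In particular $x\in Y(x)$. Say that $x$ has *type* $j\in\{0,\dots,J-1\}$ if $2^j\le|Y(x)|<2^{j+1}$.

For each $j$ there is a set $H_j\subset\Gamma_n$ of at most $\lceil JN2^{-j}\rceil$ points that meets $Y(x)$ for every $x$ of type $j$. Indeed, that many independent uniform points miss one of these sets with probability at most $Ne^{-J}<1$. Such an $H_j$ can be found by enumeration, without further evaluations. Note that $|H_j|+1\le3JN2^{-j}$.

Let $K=\lfloor10Jn/k\rfloor+1$. Keep one counter for each type, initially zero. Starting from any $x\in\Gamma_n$, repeat the following iteration.

1. Evaluate $f(x,\cdot)$ on $Y(x)$. If all values are at least $-\delta$, return $x$.
2. Otherwise increase by one the counter of the type $j$ of $x$. If it is now a multiple of $K$, *jump* to a point of $H_j\cap Y(x)$. If not, move to a point $y\in Y(x)$ with $f(x,y)<-\delta$.

By (8), a returned point satisfies $f(x,\cdot)\ge-\delta$ on $\Gamma_n$. Hence $f(x,\cdot)\ge-2\delta\ge-\varepsilon$ on $D$.

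We claim that two jumps from points of the same type never land at the same point. Otherwise the moves after the first jump, up to and including the second, form a cycle of length $\ell\ge K$. The number $w$ of jumps of all types in this cycle satisfies $w\le\ell/K+J\le2J\ell/K$. By (8), the sum of $f$ along the cycle is at most

$$-\delta\ell+\Big(\frac2k+\delta\Big)w\le-\delta\ell+\frac{5\delta n}k\cdot\frac{2J\ell}K<0.$$

This contradicts (2) and proves the claim.

Thus there are at most $|H_j|$ jumps from points of type $j$, and at most $K(|H_j|+1)$ iterations at such points. Each of these uses fewer than $2^{j+1}$ evaluations. Since $K\le11Jn/k$, the total number of evaluations is at most

$$k^{2d}+6KJ^2N\le k^{2d}+66J^3\,\frac{n^{d+1}}k\le Cn^\gamma J^3.\qquad\square$$

## 4 Complexity of randomized methods

The oracle of Theorem 3.1 decides which points have high potential after seeing where the method looks. For a fixed bifunction, however, a point drawn uniformly from a finite set has, on average, at least half of that set at or above its own potential. We exploit this at every scale, without ever computing a potential.

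Slices are scanned by the usual dyadic branch and bound of Lipschitz optimization (see [2] and its references). We also use the following maximal inequality. If $\eta_1,\eta_2,\dots$ are independent, identically distributed, nonnegative, and integrable, then

$$\mathbb P\big(\eta_1+\dots+\eta_m\ge\lambda m\text{ for some }m\ge1\big)\le\frac{\mathbb E\eta_1}\lambda,\qquad\forall\lambda>0. \tag{9}$$

This is Doob's inequality for the backward martingale of sample means; see [9].

**Theorem 4.1.** *There is a randomized procedure which, for every $f\in\mathcal C$, stops almost surely and returns an $\varepsilon$-solution whenever it stops. Its expected number of evaluations is at most $C\varepsilon^{-d}$ if $d\ge2$, and at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$ if $d=1$. In particular, $\operatorname{Ran}(\mathcal C,\varepsilon)$ is of order $\varepsilon^{-d}$ for $d\ge2$.*

*Proof.* Put $L=\lceil\log_2(1/\varepsilon)\rceil$, $r_\ell=2^{-\ell-1}$, and $\delta=r_L\le\varepsilon/2$. For $x\in D$ and $0\le\ell\le L$ define

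$$Y_\ell(x)=\{y\in\Gamma_{2^\ell}:f(x,y)\le r_\ell\}.$$

This set contains the points of $\Gamma_{2^\ell}$ nearest to $x$. In particular it is nonempty, and $Y_0(x)=\Gamma_1$.

If $y\in Y_{\ell+1}(x)$, the center of the parent dyadic cube is at distance $r_{\ell+1}$ from $y$, so it belongs to $Y_\ell(x)$. Therefore all the sets $Y_\ell(x)$, together with the values of $f(x,\cdot)$ on $Y_L(x)$, can be computed with

$$2^d\sum_{\ell<L}|Y_\ell(x)| \tag{10}$$

evaluations.

*The procedure.* Put

$$S=\sum_{\ell<L}2^{\ell(d-1)/2},\qquad p_\ell=\frac{2^{\ell(d-1)/2}}S\cdot\frac\delta{2(r_\ell+\delta)}\quad(0\le\ell<L).$$

Let $\kappa_1,\kappa_2,\dots$ be independent random symbols, equal to $\ell$ with probability $p_\ell$ and to $*$ with the remaining probability. Start at any $x_1\in D$. In iteration $t$ compute the sets $Y_\ell(x_t)$, and return $x_t$ if $f(x_t,\cdot)\ge-\delta$ on $Y_L(x_t)$. Otherwise proceed as follows.

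- If $\kappa_t=*$, let $x_{t+1}$ be the first point of $Y_L(x_t)$, in a fixed order, with $f(x_t,x_{t+1})<-\delta$.
- If $\kappa_t=\ell$, draw $x_{t+1}$ uniformly from $Y_\ell(x_t)$, using fresh randomness.

A returned point satisfies $f(x_t,\cdot)\ge-\delta$ on all of $\Gamma_{2^L}$, so it is an $\varepsilon$-solution.

*Descent of the potential.* Fix a potential $\varphi$ of $f$. Let $E_t$ be the event that iteration $t$ takes place and does not stop. It depends only on the random choices of the earlier iterations. Put $\eta_t=r_\ell+\delta$ if $\kappa_t=\ell$, and $\eta_t=0$ if $\kappa_t=*$. Then $\mathbb E\eta_t=\delta/2$, and (4) gives

$$\varphi(x_{t+1})\le\varphi(x_t)+\eta_t-\delta\qquad\text{on }E_t. \tag{11}$$

Let $G_t$ be the event that $\sum_{i=t+1}^{t'}(\eta_i-\delta)<0$ for all $t'>t$. By (9), $\mathbb P(G_t)\ge1/2$. Moreover, $G_t$ is independent of all random choices in iterations $1,\dots,t$.

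*The cost at one scale.* Fix $\ell<L$. On the event $E_t\cap\{\kappa_t=\ell\}\cap G_t$ put

$$V_t=\{y\in Y_\ell(x_t):\varphi(y)\ge\varphi(x_{t+1})\},$$

and put $V_t=\emptyset$ otherwise. The uniform choice of $x_{t+1}$ and the independence just noted yield

$$\mathbb E|V_t|\ge\frac{p_\ell}4\,\mathbb E\big[\mathbf 1_{E_t}|Y_\ell(x_t)|\big]. \tag{12}$$

The sets $V_t$ are pairwise disjoint. Indeed, suppose that $y\in V_t\cap V_{t'}$ with $t<t'$. Then $f(x_{t'},y)\le r_\ell=\eta_{t'}-\delta$. By (4), (11), and the definition of $G_t$,

$$\varphi(y)\le\varphi(x_{t'})+\eta_{t'}-\delta\le\varphi(x_{t+1})+\sum_{i=t+1}^{t'}(\eta_i-\delta)<\varphi(x_{t+1}).$$

This contradicts $y\in V_t$. Hence $\sum_t|V_t|\le2^{\ell d}$, and (12) gives

$$\mathbb E\sum_t\mathbf 1_{E_t}|Y_\ell(x_t)|\le\frac{4\cdot2^{\ell d}}{p_\ell}.$$

*The total cost.* The final iteration adds at most $2^{\ell d}$ to the last sum. Using (10) and $(r_\ell+\delta)/\delta\le2\cdot2^{L-\ell}$, we bound the expected number of evaluations by

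$$2^d\sum_{\ell<L}\frac{5\cdot2^{\ell d}}{p_\ell}\le20\cdot2^{d+L}S^2.$$

This is finite, so the procedure stops almost surely. We have $S^2\le C2^{L(d-1)}$ for $d\ge2$ and $S=L$ for $d=1$, which gives the stated expectations.

By Markov's inequality, stopping the procedure at three times this bound leaves a success probability of at least $2/3$. The lower bound on $\operatorname{Ran}(\mathcal C,\varepsilon)$ follows from Proposition 2.1. □

**Remark 4.1.** Theorems 3.1, 3.3, and 4.1 compare with the bounds for optimization as follows.

(a) On $\mathcal A$, which contains the Lipschitz minimization problems, randomization gains only a constant factor. On $\mathcal C$ it gains at least order $\varepsilon^{-d/(2d+1)}$ when $d\ge2$, even though the randomized procedure never returns a wrong answer.

(b) Both exponents on $\mathcal C$, namely $\gamma$ and $d$, are determined for every $d\ge1$. We do not know whether logarithmic factors are needed in Theorem 3.3, or in Theorem 4.1 for $d=1$.

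Both of our methods accept occasional positive values of $f$ and pay for them with accumulated negative ones. Condition (3) does not allow this exchange, and the last result shows that under (3) nothing improves on a full table by more than a constant factor. Its proof adapts the familiar device of hiding a random Hamiltonian path; see for instance [15, Section 2.6].

**Theorem 4.2.** *For every $d\ge1$ we have $c\varepsilon^{-2d}\le\operatorname{Ran}(\mathcal Q,\varepsilon)\le\operatorname{Det}(\mathcal Q,\varepsilon)\le C\varepsilon^{-2d}$.*

*Proof.* For the upper bound, evaluate $f$ on $\Gamma_n\times\Gamma_n$ with $n=\lceil1/(2\varepsilon)\rceil$. By (3), the pairs with negative values form an acyclic digraph. Any vertex without outgoing arcs is an $\varepsilon$-solution.

For the lower bound put $n=\lfloor1/(8\varepsilon)\rfloor$, $N=n^d$, and $Q_a=\bar B(a,1/(2n))$ for $a\in\Gamma_n$. For a loopless digraph $G$ on $\Gamma_n$ define

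$$f_G(x,y)=\min\Big\{0,\ \min_{(a,b)\in G}\big[\operatorname{dist}(x,Q_a)+\|y-b\|-2\varepsilon\big]\Big\}.$$

Since $\operatorname{dist}(b,Q_a)\ge4\varepsilon$ for $a\ne b$, we have $f_G\in\mathcal L$. If the arcs $(a,b)$ and $(a',b')$ make $f_G(x,y)$ and $f_G(y,z)$ negative, then $\operatorname{dist}(b,Q_{a'})<4\varepsilon$, so $a'=b$. Hence $f_G\in\mathcal Q$ whenever $G$ is acyclic.

If an $\varepsilon$-solution lies in $Q_a$, then no arc leaves $a$. Also, each value of $f_G$ is determined by at most $2^d$ questions of the form "is $(a,b)$ an arc?". By averaging, it therefore suffices to prove the following: for $N\ge6$, a deterministic strategy asking at most $q\le N^2/30$ distinct questions finds the last vertex of a uniformly random directed Hamiltonian path with probability less than $2/3$.

Generate the path by choosing a uniform directed Hamiltonian cycle and deleting the arc that leaves an independent uniform vertex $a$. First run the strategy on the whole cycle, and put $m=\lfloor N/2\rfloor$. The positions of the first $m$ positive answers determine $m$ distinct arcs. At most $(N-m-1)!$ of the $(N-1)!$ cycles contain these arcs. Since $m(N-m)\ge N^2/5$, the probability of receiving at least $m$ positive answers is at most

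$$\binom qm\frac{(N-m-1)!}{(N-1)!}\le\Big(\frac{eq}{m(N-m)}\Big)^m\le2^{-m}.$$

Now fix a cycle on which fewer than $m$ arcs are found. Unless one of these arcs leaves $a$, the run on the path is the same as the run on the cycle. So the strategy succeeds for at most $m$ choices of $a$. Its total probability of success is at most $2^{-m}+m/N\le5/8<2/3$. □

## References

[1] D. Aldous, *Minimization algorithms and random walk on the d-cube*, Ann. Probab. 11 (1983), pp. 403–413.

[2] F. Bachoc, T. Cesari, and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, arXiv:2102.01977 (2021).

[3] M. Bianchi, G. Kassay, and R. Pini, *Existence of equilibria via Ekeland's principle*, J. Math. Anal. Appl. 305 (2005), pp. 502–512.

[4] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994), pp. 123–145.

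[5] M. Castellani and M. Giuli, *Ekeland's principle for cyclically antimonotone equilibrium problems*, Nonlinear Anal. Real World Appl. 32 (2016), pp. 213–228.

[6] M. Castellani, M. Pappalardo, and M. Passacantando, *Existence results for nonconvex equilibrium problems*, Optim. Methods Softw. 25 (2010), pp. 49–58.

[7] C.-L. Chang, *A lower bound for metric 1-median selection*, J. Comput. System Sci. 84 (2017), pp. 44–51.

[8] J. Cotrina and A. Svensson, *Finite intersection property for bifunctions and existence for quasi-equilibrium problems*, arXiv:2002.04769 (2020).

[9] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, Cambridge, 2019.

[10] P.W. Goldberg and M.J. Katzman, *Lower bounds for the query complexity of equilibria in Lipschitz games*, arXiv:2107.03898 (2021).

[11] P.Q. Khanh and N.H. Quan, *Versions of the Weierstrass theorem for bifunctions and solution existence in optimization*, SIAM J. Optim. 29 (2019), pp. 1502–1523.

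[12] D.C. Llewellyn, C. Tovey, and M. Trick, *Local optimization on graphs*, Discrete Appl. Math. 23 (1989), pp. 157–178.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] R.T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. 17 (1966), pp. 497–510.

[15] T. Roughgarden, *Complexity theory, game theory, and economics: the Barbados lectures*, arXiv:1801.00734 (2018).

[16] J.D. Ullman and M. Yannakakis, *High-probability parallel transitive-closure algorithms*, SIAM J. Comput. 20 (1991), pp. 100–125.
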